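# The Shaping Capacity of Varying Discount Rates in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Non-stationary and Varying-discounting Markov Decision Process (NVMDP), the optimal policy can be changed through the discount rates alone. We ask how much control this gives. The *shaping capacity* of an environment is the number of bits per time step that discount rates can write into its optimal policy while rewards and transitions stay fixed.

For deterministic environments with $n$ states, we prove that the largest capacity is $\Theta(\log^2 n)$ when rates depend only on time. If a fixed set of marked states has a separate rate, it becomes $\Theta(\log^3 n)$. With $m$ classes of states, $2\le m\le\sqrt n$, it is $\Theta(m\log^3 n)$. The upper bounds allow non-stationary dynamics, any number of actions, and rates above 1. The lower bounds use stationary dynamics, two actions, and rates in an arbitrarily short interval.

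Random transitions raise the capacity from polylogarithmic to linear. In one stationary two-action environment, rates depending only on time can prescribe every decision at $n-1$ states forever, and $n-1$ is best possible.

*Key words*: Markov Decision Processes, varying discounting, policy shaping, capacity, parametric shortest paths

## 1 Introduction

The behavior of an optimal agent in a Markov Decision Process (MDP) is determined by transitions, rewards, and discounting. A designer who cannot modify the first two may still be free to choose the third. This work measures how many different behaviors that freedom provides. Logarithms are to base 2 throughout.

### 1.1 Discount Shaping

Chen and Allen [1] introduce the **NVMDP** framework, in which the discount rate $\gamma_{t+1}(s,a,s')$ depends on the time and the transition. They propose these rates as a means of shaping optimal policies. Their motivation comes from interest rates, which depend only on time. Their gridworld experiments use two rates per step, one for entering a marked cell and one for all other moves.

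This raises two questions. How much can one rate per step control? How much does the second rate add?

With two actions, a policy contains $n$ binary decisions per step. Counting parameters does not tell us how many of them can be controlled, since one real number can store arbitrarily many bits. The issue is how many of those bits the Bellman recursion can recover.

### 1.2 Parametric Shortest Paths

For deterministic dynamics, the closest earlier results concern shortest paths in a graph with $\nu$ vertices. If edge weights are affine in one parameter, the optimal cost has at most $\nu^{O(\log\nu)}$ linear pieces (Gusfield [7]). Carstensen [8] proves a matching lower bound, which is refined by Mulmuley and Shah [9] and by Gajjar and Radhakrishnan [10]. For $d$ parameters, Chillara, Gajjar and Raja obtain the tight bound $\nu^{O(d\log\nu)}$, as reported in [11, Section 2]. Foschini et al. [12] obtain $\nu^{\Theta(\log\nu)}$ for time-dependent shortest paths, where affine maps are composed along a path.

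These results do not determine the power of discounting. The constructions in [8, 9, 10] read the same parameter many times along a path, whereas the discount weight of a time step multiplies just one reward of a trajectory. Imitating a shared parameter therefore occupies polynomially many steps, and the yield per step tends to zero. Moreover, with two rates per step, returns are no longer linear in the parameters.

### 1.3 Our Contributions

The main text states and explains the results, and **Appendix A.1 contains the proofs**. As far as we know, the following results are new.

□ We define the shaping capacity (Section 2). For deterministic environments, we bound it by $O(\log^2 n)$ with one rate per step and by $O(m\log^3 n)$ with $m$ rates (Theorem 3.1).

□ We prove a matching $\Omega(\log^2 n)$ bound for one rate (Theorem 3.3). Thus a parameter that is read only once can yield, on average, the same order of bits as one that is shared by every edge of a graph.

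□ We prove a matching $\Omega(m\log^3 n)$ bound for $2\le m\le\sqrt n$ (Theorem 3.4). The second rate gains a factor of order $\log n$, and the third gains at most a constant factor.

□ We construct a stochastic environment in which one rate per step prescribes all decisions at all states but one (Theorem 4.1).

## 2 The Shaping Capacity

White [2] uses transition-based discounting to specify tasks, and Pitis [3] derives state- and action-dependent discounting from axioms on preferences. Abel et al. [4] study which tasks can be expressed by choosing rewards. We keep the rewards fixed and count what can be expressed by choosing rates.

Gan et al. [5] study equilibria of an agent whose geometric discount factor changes over time. Feinberg and He [6] study value functions as one constant factor varies. In our setting the agent has a single objective, and new rates are available at every step.

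### 2.1 Fundamentals

An **environment** consists of a state space $S$ with $|S|=n\ge2$, a finite action space $A$, transitions $p_t(s'|s,a)$, uniformly bounded mean rewards $\bar r_t(s,a)$, and a **coloring** $\chi:S\to\{1,\dots,m\}$. It is *deterministic* if all transition probabilities are 0 or 1. It is *stationary* if transitions and rewards do not depend on $t$.

A **schedule** gives a positive rate $\gamma^i_t$ for each time $t\ge1$ and color $i$. It defines an NVMDP through
$$\gamma_{t+1}(s,a,s')=\gamma^{\chi(s')}_{t+1}.$$
For $m=1$ we omit the superscript. For $m=2$ we call the states *marked* and *unmarked*.

Schedules must satisfy Assumptions 2.3 and 2.4 of [1]. That is, sums of successive rate products are uniformly bounded along trajectories, and products of the largest rates tend to zero. The optimal values are then bounded and satisfy [1, Section 2.3]
$$
Q^*_t(s,a)=\bar r_t(s,a)+\sum_{s'}p_t(s'|s,a)\,\gamma^{\chi(s')}_{t+1}V^*_{t+1}(s'),\qquad V^*_t(s)=\max_aQ^*_t(s,a).\tag{1}
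$$

Let $O_t(s)=\operatorname{argmax}_aQ^*_t(s,a)$. Let $N_H$ be the number of different tables $(O_t(s))_{t<H,\,s\in S}$ obtained as the schedule varies. The **shaping capacity** is
$$C=\limsup_{H\to\infty}\frac{\log N_H}{H}.$$
We write $C_{\det}(n,m)$ for the supremum of $C$ over deterministic environments with at most $n$ states and at most $m$ colors.

For the lower bounds, fix any interval $I=[g_-,g_+]$ with $0<g_-<g_+<1$, and let $g$ be its midpoint. Every sequence of rates in $I$ is a schedule, and by contraction Equation (1) then has a unique bounded solution. Let $C_I\le C$ be the capacity obtained from these schedules alone. Our constructions depend on $I$, but their sizes and capacity bounds do not.

Ties play no role in the results. The upper bounds count full sets of optimal actions, and the schedules counted in the lower bounds have no optimal policy in common.

### 2.2 Special Case: Tricky Gridworld

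The Tricky Gridworld of [1] has deterministic, non-stationary transitions. Its configuration dr-0 uses one color, and dr-1 to dr-3 use two.

Every step before termination has mean reward $-10$. With one color, the expected return therefore decreases strictly with the episode length, whatever positive rates are chosen. No such choice changes the optimal actions, so the shaping observed in [1] requires the second color. The next section shows that one and two colors remain different even in the most favorable environments.

## 3 Deterministic Environments

### 3.1 Upper Bounds

**Theorem 3.1.** *For all $n\ge2$ and $m\ge1$, with absolute implied constants,*
$$C_{\det}(n,1)=O(\log^2n),\qquad C_{\det}(n,m)=O(m\log^3n).$$

The proof combines the halving argument of [7] with a count of polynomial sign patterns. With one color, the best path between two given time–state pairs does not depend on what happens afterwards. With two colors, it depends on the continuation value, and $n^{O(\log n)}$ candidates must be retained. This accounts for the additional logarithm.

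Consequently, a few colors can barely improve on chance when the target is a typical policy.

**Corollary 3.2.** *Fix a deterministic environment, and break ties by a fixed order on $A$. Choose a target action independently and uniformly for each $(t,s)$. Let $M_H$ be the largest fraction of pairs with $t<H$ on which one schedule's optimal policy agrees with the target. Then, with probability 1,*
$$\limsup_{H\to\infty}M_H\le\frac1{|A|}+O\left(\sqrt{\frac{m\log^3n}{n}}\right).$$

### 3.2 One Rate per Step

**Theorem 3.3.** *For every integer $q\ge1$, there is a stationary deterministic environment with two actions, one color, at most $9q^2\,32^q$ states, and $C_I\ge q^2/6$. Hence*
$$C_{\det}(n,1)=\Theta(\log^2n).$$

The construction repeatedly joins two adjacent time blocks. Each block supplies a family of adjustable real numbers. A number from the left block and a number from the right block are set to $d+u$ and $d+v$, where $d$ is a $q$-bit integer and $u,v$ are small. The optimal path between the blocks then reveals $d$.

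The path records $d$ by shifting an integer label at quadratic cost, a device from [9, 10]. The new ingredient is that the joined block supplies *two* independently adjustable combinations of $u$ and $v$. A digit has been gained and no degree of freedom has been lost. The operation can therefore be repeated at $q$ time scales, each contributing $\Omega(q)$ bits per step.

### 3.3 Two or More Rates per Step

**Theorem 3.4.** *For all sufficiently large $n$ and all $2\le m\le\sqrt n$, there is a stationary deterministic environment with two actions, at most $m$ colors, at most $n$ states, and $C_I=\Omega(m\log^3n)$. Hence, in this range,*
$$C_{\det}(n,m)=\Theta(m\log^3n).$$

With two colors, a block can apply a convex function with $n^{\Omega(\log n)}$ pieces to its continuation value. We use two such functions that cross many times. The choice of crossing is a digit with $\Omega(\log^2n)$ bits. Since the slopes at a crossing differ, both degrees of freedom again survive, and $\Omega(\log n)$ time scales can be used.

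In both constructions, all counted decisions occur along optimal trajectories from a fixed set of initial states.

## 4 Stochastic Environments

With two actions, every environment satisfies $C\le n\log3$, since $O_t(s)$ has three possible values. Random transitions attain this order with one color.

**Theorem 4.1.** *Let $n\ge2$, $S=\{0,\dots,n-1\}$, $A=\{-1,1\}$, and $m=1$.*

*(1) For every $0<\rho\le1/n$, there is a stationary environment with $|p(s'|s,a)-1/n|\le\rho$ and the following property. For every array $\pi_t(s)\in A$, $t\ge0$, $s\ne0$, some schedule in $I$ gives $O_t(s)=\{\pi_t(s)\}$ for all these $t,s$. In particular, $C_I\ge n-1$.*

*(2) In every environment and at every time, some decision rule $S\to A$ is not uniquely optimal under any schedule.*

Averaging allows an action to respond to a difference of two values, so the Bellman recursion can iterate a tent map. Iterated tent maps are familiar from neural networks [14]. Balaji et al. [15] simulate arithmetic programs by value iteration, and Kaul and Végh [16] use a related folding recursion in an MDP with constant discounting. Here the folding decodes a new decision rule at every step.

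## 5 Conclusions and Future Work

We have determined the largest shaping capacity, up to constant factors, in the following settings.

| Dynamics | One rate per step | $m$ rates, $2\le m\le\sqrt n$ |
|---|---|---|
| Deterministic, two or more actions | $\Theta(\log^2n)$ | $\Theta(m\log^3n)$ |
| Stochastic, two actions | $\Theta(n)$ | $\Theta(n)$ |

Neither non-stationary dynamics nor rates above 1 increase these orders.

The results concern exact optimality. Our constructions use finely tuned rewards and rates, and their action gaps are very small relative to their rewards. The capacity under a prescribed action gap would be more relevant to learning from samples, and we have not determined it. The leading constants, and the exact order when $m$ is close to $n$, also remain open.

## A Appendix

### A.1 Proofs

We use two published results.

**Sign patterns** [13, Theorem 6.2.1]. For $d\ge2$ and $M,\Delta\ge1$, a family of $M$ real polynomials of degree at most $\Delta$ in $d$ variables realizes at most $(50\Delta M)^d$ sign patterns in $\{-,0,+\}^M$.

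**Carstensen's bound** [8, 9; 10, Theorem 1]. For every sufficiently large $\nu$, there is a simple directed acyclic graph on $\nu$ vertices, with edge weights affine in $\lambda\in\mathbb R$, whose optimal source–sink path weight has $2^{\Omega(\log^2\nu)}$ linear pieces. By negating the weights, we may take "optimal" to mean maximal.

In a deterministic environment, each finite path $\omega$ has a **line**
$$f_\omega(\lambda)=G_\omega+\Gamma_\omega\lambda .$$
Here $G_\omega$ is its discounted reward, $\Gamma_\omega>0$ is the product of its rates, and $\lambda$ is the continuation value at its end. Concatenating paths composes their lines. The **envelope** of a set of paths is the maximum of their lines. It is convex, piecewise linear, and strictly increasing. Empty sets of paths are omitted from maxima.

---

**Theorem 3.1.** *$C_{\det}(n,1)=O(\log^2n)$ and $C_{\det}(n,m)=O(m\log^3n)$.*

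**Proof:** Among actions leading from $(t,s)$ to the same $(t+1,s')$, only those with the largest reward can be optimal, and these are always tied. We merge them into one edge.

If $m=1$, put $E_j=1$ and $\beta=\log n$. Otherwise put $E_j=(2n)^j$ and $\beta=\log^2n$. In both cases, $nE_j=2^{O(\beta)}$ whenever $2^j\le n$.

Consider a block $J=[t_0,t_1)$ of $L=2^j\le n$ steps, and regard its $mL$ rates as positive variables. For $t\in J$, let $F^J_{t,u,v}$ be the envelope of all paths from $(t,u)$ to $(t_1,v)$.

*Claim.* The rate vectors can be partitioned into at most $\Pi_j=2^{O(jm2^j\beta)}$ classes so that, on each class, every $F^J_{t,u,v}$ is the envelope of a fixed list of at most $E_j$ paths.

For $j=0$, one class suffices. For $j\ge1$, split $J$ at its midpoint $t'$ into $J^-$ and $J^+$, and fix one class for each half. The lists for $t\in J^+$ are already available. For $t\in J^-$,
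$$F^J_{t,u,v}=\max_{z\in S}\;F^{J^-}_{t,u,z}\circ F^{J^+}_{t',z,v}.$$
This is the envelope of a fixed set of at most $nE_{j-1}^2$ candidate paths.

The envelope has at most $E_j$ pieces. If $m=1$, this holds because all candidates have the same slope. Otherwise, each composition is convex with at most $2E_{j-1}-1$ pieces, so the maximum over $z$ is a maximum of at most $2nE_{j-1}$ lines.

For each piece, select the first candidate with that line. The lines that supply pieces correspond to the vertices of the upper convex hull of the points $(\Gamma_\omega,G_\omega)$. The selection is therefore determined by the signs of coordinate differences of pairs and of orientation determinants of triples. Over all $t,u,v$, these are at most
$$3Ln^2(nE_{j-1}^2)^3=2^{O(\beta)}$$
polynomials of degree at most $2L$ in $mL$ variables. Refining each pair of classes by their sign pattern gives
$$\log\Pi_j\le2\log\Pi_{j-1}+O(m2^j\beta),$$
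which proves the claim.

Now choose $L=2^j$ with $n/2<L\le n$, and fix a class. Treat the values $V^*_{t_1}(v)$ as $n$ additional variables. By Equation (1), the action-value of each edge in $J$ is the maximum of at most $nE_j$ fixed polynomials of degree at most $L+1$. The signs of all pairwise differences of these polynomials determine $O_t(s)$ throughout $J$. There are $2^{O(\beta)}$ differences, and hence $2^{O((mL+n)\beta)}$ sign patterns.

Each block thus has at most $2^{O(mL\beta\log n)}$ tables. Multiplying over $\lceil H/L\rceil$ blocks gives $C=O(m\beta\log n)$. ∎

---

**Corollary 3.2.** *With probability 1, $\limsup_H M_H\le1/|A|+O\big(\sqrt{m\log^3n/n}\big)$.*

**Proof:** Fix $\theta>\sqrt{C/n}$. Hoeffding's inequality and a union bound give
$$P(M_H\ge1/|A|+\theta)\le N_He^{-2\theta^2nH}.$$
Since $N_H\le2^{(C+o(1))H}$, these probabilities are summable. Apply the Borel–Cantelli lemma along a sequence $\theta\downarrow\sqrt{C/n}$, and then Theorem 3.1. ∎

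---

The two deterministic lower bounds share the following scheme.

A **track** of length $L$ is a directed graph with node layers $0,\dots,L$. Its edges join consecutive layers and carry rewards. Each node outside the last layer has one or two outgoing edges. *Step $t$* leads from layer $t$ to layer $t+1$. The *width* is the largest size of a layer.

Fix positive integers $\ell$ and $K$. At level $j$ we construct tracks $P_\alpha$ indexed by
$$\mathcal I_j=\{1,\dots,\ell\}\times\{0,1\}^j.$$
For $j\ge1$, we write an index as $\alpha e$, with $\alpha\in\mathcal I_{j-1}$ and $e\in\{0,1\}$. All level-$j$ tracks use the same rates and have length $L_j$, where
$$L_0=\ell+1,\qquad L_j=2L_{j-1}+\ell=2^j(2\ell+1)-\ell\le3\ell2^j.$$

A level-0 **message** is empty. A level-$j$ message is a triple
$$D=\big(D^-,D^+,(d_\alpha)_{\alpha\in\mathcal I_{j-1}}\big),$$
where $D^\pm$ are level-$(j-1)$ messages and $d_\alpha\in\{0,\dots,K-1\}$. By induction, it contains $j\ell2^{j-1}$ digits.

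For each message $D$, we designate some paths through each track as **$D$-correct**. The designation is **separating** if, whenever $D\ne D'$, some track has no path that is both $D$-correct and $D'$-correct.

To obtain an environment, take the disjoint union of the level-$q$ tracks. Choose a start node in the first layer of each track, redirect all edges entering its last layer to that node, and delete the last layer. The two actions follow the outgoing edges, and they coincide where there is only one. This environment is stationary and deterministic. A trajectory from a start node at time 0 consists of *laps* of $L_q$ steps.

Suppose the tracks have width at most $W$ and the designation is separating. Suppose also that, for every sequence of messages $D_0,D_1,\dots$, some schedule in $I$ makes lap $h$ of every optimal trajectory from every start node $D_h$-correct. Sequences that differ in lap $h$ then give tables that differ by the end of that lap. Consequently,
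$$|S|\le3\ell^24^qW,\qquad C_I\ge\frac{q\ell2^{q-1}\log K}{L_q}\ge\frac{q\log K}{6}.\tag{2}$$

Finally, fix $\delta\in(0,1)$ such that $gx'/x\in I$ for all $x,x'\in[1-\delta,1+\delta]$.

For the one-color construction, set
$$\ell=q,\qquad K=2^q,\qquad B=K^2,\qquad h_j=(2^j-1)K.$$
Thus $h_j\le B$ for $j\le q$. The nodes of the first and last layers of each track will be labeled $-B,\dots,B$. Given weights $x_t\in[1-\delta,1+\delta]$, the **score** of a path is the sum over $t$ of $x_t$ times its reward at step $t$.

**Lemma A.1.** *For every $0\le j\le q$ and $\mu>0$, there are level-$j$ tracks of width at most $3K^3$, with a separating designation, that satisfy the following. For every message $D$ and every $y\in[-K,K]^{\mathcal I_j}$, there are common weights under which each $P_\alpha$ has a real number $\Phi$ and an integer $\sigma$, $|\sigma|\le h_j$, such that:*

*(i) every $D$-correct path from label $R$ ends at label $R+\sigma$ and has score $\Phi+Ry_\alpha$;*

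*(ii) every other path from label $R$ has score at most $\Phi+Ry_\alpha-\mu$;*

*(iii) a $D$-correct path starts at every label with $|R|\le B-h_j$.*

**Proof:** Multiplying all rewards by a positive number scales $\Phi$, $y$, and $\mu$ by that number. At each level it therefore suffices to obtain some positive margin for all $y$ in some cube around 0, with the margin and cube independent of $D$.

For $j=0$, let $P_i$ consist of $2B+1$ disjoint paths that preserve the label. The path with label $R$ has reward $-R$ at step 0, reward $R$ at step $i$, and zero rewards elsewhere. All paths are correct. For $|y_i|\le\delta$, the weights $x_0=1$ and $x_i=1+y_i$ give score $Ry_i$.

For $j\ge1$, take the level-$(j-1)$ tracks with margin $22BK$, and put $\epsilon=1/(8B)$.

*Construction.* Write $\theta=1-e\epsilon$. The track $P_{\alpha e}$ has three consecutive parts.

1. The left part is $P_\alpha$ with its rewards multiplied by $\theta$ and the labels of both end layers negated.
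2. In the middle part, each label $R_1$ is the root of a binary tree of depth $q$. Its leaves are $k=0,\dots,K-1$, and leaf $k$ is identified with label $R_1+k$ of the next part. The edge into this leaf has reward $-k^2/2-e\epsilon R_1k$, and all other rewards are zero. We delete leaves with $R_1+k>B$ and nodes with no remaining leaf. Leaf 0 always remains.
3. The right part is $P_\alpha$.

The width is at most $(2B+1)K\le3K^3$ in the middle part, and hence at most $3K^3$ everywhere.

A path is $D$-correct if its left part is $D^-$-correct, it chooses $k=d_\alpha$, and its right part is $D^+$-correct. Two different messages differ in $D^-$, in $D^+$, or in some $d_\alpha$. The designation is therefore separating by induction.

*Weights.* Let the desired level-$j$ values be $z_{\alpha e}$, with $|z_{\alpha e}|\le\epsilon/24$. For each $\alpha$, put
$$u=(z_{\alpha1}-z_{\alpha0})/\epsilon,\qquad v=z_{\alpha0}+u.$$
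Then $|u|,|v|\le1/8$, and
$$z_{\alpha e}=v-(1-e\epsilon)u\qquad(e=0,1).\tag{3}$$
Write $d=d_\alpha$, and set $y^-_\alpha=d+u$ and $y^+_\alpha=d+v$. Both lie in $[-K,K]$. Use the inductive weights for $(D^-,y^-)$ on the left, weight 1 in the middle, and the inductive weights for $(D^+,y^+)$ on the right. Let $\Phi^\pm,\sigma^\pm$ be the resulting constants for $P_\alpha$.

*Scores.* Consider a path that starts at $R$, enters the middle part at $R_1$, and chooses $k$. By induction, its score is at most
$$\theta\Phi^-+\Phi^++\Psi(R,R_1,k),\tag{4}$$
where
$$\Psi(R,R_1,k)=-\theta R(d+u)-\frac{k^2}{2}-e\epsilon R_1k+(R_1+k)(d+v).$$
If both outer parts are correct, the score equals (4) and $R_1=R-\sigma^-$. Otherwise it falls short of (4) by at least $11BK$, since $\theta\ge1/2$.

For $R_1=R-\sigma^-$, expansion and Equation (3) give
$$\Psi(R,R_1,k)=\kappa+Rz_{\alpha e}+(k-d)(v-e\epsilon R_1)-\frac{(k-d)^2}{2},\tag{5}$$
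where $\kappa=d^2/2+dv-\sigma^-(\theta d+v)$ depends on neither $R$ nor $k$. Define
$$\Phi=\theta\Phi^-+\Phi^++\kappa,\qquad\sigma=-\sigma^-+d+\sigma^+.$$
Then $|\sigma|\le2h_{j-1}+K=h_j$, and Equation (5) with $k=d$ proves (i).

For (ii), first suppose that both outer parts are correct and $k\ne d$. Since $|v-e\epsilon R_1|\le1/4$, the last two terms of Equation (5) sum to at most $-1/4$.

Next suppose that an outer part is incorrect. For $|R|\le B$, $|R_1|\le2B$, and $0\le k<K$,
$$|\Psi(R,R_1,k)|\le BK+K^2/2+K/4+3BK\le5BK.$$
The value $\Phi+Rz_{\alpha e}$ is expression (4) evaluated at $(R,R-\sigma^-,d)$, which lies in this range. The score is therefore below that value by at least $11BK-10BK>1/4$. This proves (ii) with margin $1/4$.

For (iii), let $|R|\le B-h_j$. A correct left part exists and ends at a label with $|R_1|\le B-h_{j-1}-K$. Hence the choice $k=d$ is available, and $|R_1+d|\le B-h_{j-1}$. A correct right part then exists as well. ∎

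**Theorem 3.3.** *One color, two actions, and at most $9q^2\,32^q$ states suffice for a stationary deterministic environment with $C_I\ge q^2/6$.*

**Proof:** Apply Lemma A.1 with $j=q$ and $\mu=1$. Multiply the rewards at step $t$ of every track by $g^{-t}$, and form the environment with label 0 as each start node.

Given $D_0,D_1,\dots$, concatenate the weights for these messages with $y=0$ into an infinite sequence $x$. Set $\gamma_{t+1}=gx_{t+1}/x_t\in I$. Then $\gamma_1\cdots\gamma_t=g^tx_t/x_0$, so the return from a start node is
$$\frac1{x_0}\sum_{h\ge0}g^{hL_q}\,(\text{score of lap }h).$$
Laps can be chosen independently, so an optimal trajectory maximizes every score. By (i)–(iii) with $R=0$, its lap $h$ is $D_h$-correct.

Equation (2) now gives the stated bounds. Taking the largest $q$ with $9q^2\,32^q\le n$ and using Theorem 3.1 yields $C_{\det}(n,1)=\Theta(\log^2n)$. ∎

---

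For two colors, every track will have a single unmarked node in its first layer and in its last layer. The next lemma supplies the middle part. Its first step, turning sums into products by a small perturbation, follows the idea of [12].

**Lemma A.2.** *For all sufficiently large $\nu$, there are two-colored tracks $T_0,T_1$ of common length $\ell\le\nu^2$ and width at most $2\nu$, with common rates in $I$, whose envelopes $\phi_0,\phi_1$ satisfy the following. There are $K=2^{\Omega(\log^2\nu)}$ points $\lambda_0,\dots,\lambda_{K-1}$ such that:*

*(i) $\phi_0(\lambda_d)=\phi_1(\lambda_d)$;*

*(ii) near $\lambda_d$, each $\phi_e$ is affine with slope $c_{e,d}$, and $c_{0,d}\ne c_{1,d}$;*

*(iii) the pairs $(c_{0,d},c_{1,d})$ are distinct.*

**Proof:** Take the graph in Carstensen's bound. Number its edges $1,\dots,M$ so that their tails follow a topological order. Let edge $i$ have weight $a_i\lambda+b_i$, and let $\eta>0$ be small.

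In each layer $0,\dots,M$, place a marked and an unmarked copy of every vertex. From either copy of $w$ in layer $i-1$, add an edge with reward 0 to the unmarked copy of $w$ in layer $i$. If graph edge $i$ leads from $w$ to $w'$, also add an edge with reward $\eta g^{M+2-i}b_i$ to the marked copy of $w'$ in layer $i$.

Join both copies of the sink in layer $M$ to one unmarked final node, with reward 0. Retain only nodes on paths from the unmarked source in layer 0 to the final node. This gives a track of length $M+1\le\nu^2$. Its paths correspond bijectively to the source–sink paths of the graph.

Give unmarked nodes the rate $g$, and give marked nodes in layer $i$ the rate $g(1+\eta a_i)$. If $\omega$ corresponds to the graph path with edge set $X$, then
$$\frac{g^{-M-1}f_\omega(\lambda)-\lambda}{\eta}\longrightarrow\sum_{i\in X}(a_i\lambda+b_i)\qquad(\eta\to0),$$
coefficient by coefficient.

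Choose an interior point of each piece of the graph's optimal weight. For small $\eta$, a maximizing track path at such a point must correspond to a maximizing graph path. Different pieces have different slopes, so these track paths have different slopes too. Thus, for small $\eta$, all rates lie in $I$ and the track's envelope has $2^{\Omega(\log^2\nu)}$ pieces.

At a node with two outgoing edges, consider the two envelopes of paths to the final node that begin with these edges. Call $\lambda$ a *crossing* if both are affine near $\lambda$, agree at $\lambda$, and have different slopes. Every breakpoint of a node's envelope is a crossing at that node or a breakpoint of a successor's envelope. The final node has no breakpoints. There are $O(\nu^3)$ nodes, so some node has $K=2^{\Omega(\log^2\nu)}$ crossings.

Let $T_e$ be the sub-track starting at that node, with only its $e$-th outgoing edge retained. The color of the first node does not affect any line, so we declare it unmarked. This proves (i) and (ii).

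If two crossings had the same pair of slopes, convexity would make both envelopes affine between them. Lines with different slopes cannot meet twice, which proves (iii). ∎

We now use the values of $\ell$ and $K$ from Lemma A.2.

**Lemma A.3.** *For every $j\ge0$ and $\tau>0$, there are two-colored level-$j$ tracks of width at most $2\nu$, a separating designation, and numbers $\Gamma_\alpha(D)\in(0,1)$ that satisfy the following. For every message $D$ and every $y\in[-\tau,\tau]^{\mathcal I_j}$, there are common rates in $I$ under which each $P_\alpha$ has envelope*
$$F_\alpha(\lambda)=y_\alpha+\Gamma_\alpha(D)\lambda\qquad(|\lambda|\le\tau).$$
*Every path attaining the envelope at such a $\lambda$ is $D$-correct.*

**Proof:** Multiplying all rewards by $\Lambda>0$ changes each line $f_\omega(\lambda)$ into $\Lambda f_\omega(\lambda/\Lambda)$. At each level it therefore suffices to treat one positive $\tau$.

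For $j=0$, let $P_i$ be a single unmarked path, designated correct. It has reward $-1$ at step 0, reward $g^{-i}$ at step $i$, and zero rewards elsewhere. For $|y_i|\le\delta$, put $x_0=x_{\ell+1}=1$ and $x_i=1+y_i$ for $1\le i\le\ell$. The rates $\gamma_{t+1}=gx_{t+1}/x_t$ give $F_i(\lambda)=y_i+g^{\ell+1}\lambda$.

For $j\ge1$, take the level-$(j-1)$ tracks with radius
$$\tau'=1+\max_d\big(|\lambda_d|+|\phi_0(\lambda_d)|\big).$$
Let $P_{\alpha e}$ be the concatenation of $P_\alpha$, $T_e$, and $P_\alpha$. The middle part always uses the rates of Lemma A.2.

A path is $D$-correct if its left part is $D^-$-correct, its middle part has slope $c_{e,d_\alpha}$, and its right part is $D^+$-correct. This designation is separating by induction and Lemma A.2(iii).

Let the desired level-$j$ values be $z_{\alpha e}$. For each $\alpha$, write $d=d_\alpha$ and $\Gamma^\pm=\Gamma_\alpha(D^\pm)$. Since $c_{0,d}\ne c_{1,d}$, the system
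$$z_{\alpha e}=v+\Gamma^-c_{e,d}\,u\qquad(e=0,1)$$
has a unique solution $(u,v)$, which is linear in $z$. Put
$$y^-_\alpha=v-\Gamma^-\phi_0(\lambda_d),\qquad y^+_\alpha=\lambda_d+u.$$

Choose an open interval $U_d$ around $\lambda_d$ on which both $\phi_e$ are affine and within 1 of $\phi_0(\lambda_d)$. There are finitely many messages and indices. Hence there is one $\tau\in(0,1]$ such that, whenever all $|z_{\alpha e}|\le\tau$ and $|\lambda|\le\tau$,
$$|u|,|v|\le1,\qquad \lambda_d+u+\Gamma^+\lambda\in U_d.$$
In particular, $|y^\pm_\alpha|\le\tau'$.

Use the inductive rates for $(D^-,y^-)$ on the left and for $(D^+,y^+)$ on the right. Both outer envelopes are evaluated within $[-\tau',\tau']$, so
$$
F_{\alpha e}(\lambda)=y^-_\alpha+\Gamma^-\phi_e(y^+_\alpha+\Gamma^+\lambda)
=z_{\alpha e}+\Gamma^-c_{e,d}\Gamma^+\lambda .
$$
The new slope lies in $(0,1)$ and depends only on $D$ and $\alpha e$.

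All lines are strictly increasing, so a path attaining $F_{\alpha e}(\lambda)$ attains the envelope in each of its three parts. Its outer parts are correct by induction. Its middle line touches $\phi_e$ from below at a point of $U_d$, and therefore has slope $c_{e,d}$. The path is thus $D$-correct. ∎

**Theorem 3.4.** *For large $n$ and $2\le m\le\sqrt n$, a stationary deterministic two-action environment attains $C_I=\Omega(m\log^3n)$.*

**Proof:** First let $m=2$. Take $\nu=2^q$, apply Lemma A.3 with $j=q$ and $\tau=1$, and form the environment. Given $D_0,D_1,\dots$, use in lap $h$ the rates for $D_h$ and $y=0$.

Fix a start node $s$, and let $F^{(h)}$ be the envelope of its track in lap $h$. By Equation (1),
$$V^*_{hL_q}(s)=F^{(h)}\big(V^*_{(h+1)L_q}(s)\big).$$
Each $F^{(h)}$ fixes 0 and has Lipschitz constant at most $g_+<1$. Since $V^*$ is bounded, iteration gives $V^*_{hL_q}(s)=0$ for every $h$. Lap $h$ of an optimal trajectory therefore attains $F^{(h)}(0)$ and is $D_h$-correct.

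By Equation (2), there are at most $6\nu^7$ states, and $C_I\ge q\log K/6=\Omega(q^3)$. Choosing the largest $q$ with $6\cdot2^{7q}\le n$ proves the case $m=2$.

For general $m$, take $\lfloor m/2\rfloor$ disjoint copies of this construction, each with at most $n/m$ states and its own pair of colors. Their messages can be chosen independently, so their numbers of bits per step add. Since $n/m\ge\sqrt n$, the total is $\Omega(m\log^3n)$. Theorem 3.1 gives the matching upper bound. ∎

---

**Theorem 4.1.** *With two actions and one color, (1) a stationary environment with nearly uniform transitions allows all decisions at $n-1$ states to be prescribed, and (2) no environment allows this at all $n$ states.*

**Proof:** For part (1), put $N=n-1$ and
$$\eta_1=\frac{g_+-g_-}{2},\qquad\eta_{s+1}=\frac{\rho g_-\eta_s}{4}.$$
Let $b(1)=N$ and $b(s)=s-1$ for $2\le s\le N$. At state 0, both actions give reward 0 and a uniformly distributed next state. For $s\ge1$, define
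$$p(s'|s,a)=\frac1n+a\rho\big(\mathbf 1_{s'=b(s)}-\mathbf 1_{s'=0}\big),\qquad
\bar r(s,a)=\mathbf 1_{s=N}-\frac{\rho\eta_s}{2}-a\rho g\,\mathbf 1_{s=1}.$$

Given $\pi$, set $x_0(s)=\pi_0(s)/2$ for $s\ge1$. For $t\ge1$, define recursively
$$\gamma_t=g+\eta_1x_{t-1}(1),\qquad x_t(N)=\frac{\pi_t(N)}2,$$
$$x_t(s)=\pi_t(s)\left(\frac12+\frac{g_-\,x_{t-1}(s+1)}{4\gamma_t}\right)\qquad(1\le s<N).$$
By induction, $\gamma_t\in I$, $1/4\le|x_t(s)|\le3/4$, and $x_t(s)$ has sign $\pi_t(s)$.

Put $y_t(0)=0$ and $y_t(s)=\mathbf 1_{s=N}+\rho\eta_s(|x_t(s)|-1/2)$ for $s\ge1$. Then $y_t(N)=1$, and the recursion gives
$$\gamma_{t+1}\,y_{t+1}(b(s))=g\,\mathbf 1_{s=1}+\eta_sx_t(s)\qquad(s\ge1).\tag{6}$$

Let $\bar y_t$ be the average of $y_t$ over $S$, and define
$$c_t=\sum_{i>t}\gamma_{t+1}\cdots\gamma_i\,\bar y_i,\qquad V_t(s)=c_t+y_t(s).$$
These values are bounded, and $c_t=\gamma_{t+1}(c_{t+1}+\bar y_{t+1})$.

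Substitute $V_{t+1}$ into the first formula of Equation (1). At state 0, both action-values equal $c_t=V_t(0)$. At $s\ge1$, Equation (6) shows that action $a$ has value
$$c_t+\mathbf 1_{s=N}+\rho\eta_s\big(a\,x_t(s)-\tfrac12\big).$$
Its unique maximizer is $a=\pi_t(s)$, and its maximum is $V_t(s)$. Thus $V$ is the bounded solution of Equation (1), which proves part (1).

For part (2), fix $t$ and put $w=\gamma_{t+1}V^*_{t+1}\in\mathbb R^n$. Each difference
$$\Delta_s(w)=Q^*_t(s,1)-Q^*_t(s,-1)$$
is a fixed affine function of $w$ whose linear part vanishes on constant vectors. These $n$ linear parts are therefore dependent. Hence there is a nonzero vector $\zeta$ for which $\sum_s\zeta_s\Delta_s(w)$ is constant.

Choose a decision rule $\pi$ with $\pi(s)=\operatorname{sign}\zeta_s$ wherever $\zeta_s\ne0$. If $\pi$ is uniquely optimal under some schedule, the constant is positive. If $-\pi$ is uniquely optimal under some schedule, it is negative. At least one of these two rules is therefore never uniquely optimal. ∎
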